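\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\UR}{\mathit{UR}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\BPP}{\mathrm{BPP}}

\title{Trading Polynomial Time for Energy:\\
An Unconditional Hierarchy for Randomized Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressing a record reversibly before erasing it saves energy but takes
time. Li and Vit\'anyi proved that more time can mean strictly fewer
irreversible bit operations, but their hierarchy begins at exponential
time. We prove a hierarchy inside polynomial time, with no unproved
assumption. Our erasers may read a tape of random bits, cost is averaged
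over that tape, and every bit of outside help is also charged as a
doubling of the running time. The results hold for infinitely many record
lengths $n$. For a constant $c$ and every $k\geq2$, some records cost at
least $n-3$ bits to erase in time $n^k$ and only $n^{o(1)}$ bits in time
$n^{ck}$. Every finite nonincreasing sequence of costs is realized, to
within $n^\epsilon$, by a single record at a sequence of polynomial time
bounds. Nearly the whole cost can vanish between a polynomially bounded
time $t$ and time $t^{1+\epsilon}$. At every time bound $n^a$, $a\geq 1$, a
polylogarithmic slowdown can save a fixed power of $n$ bits. Without the
random tape, a two-level hierarchy holds unless all of P can be computed
reversibly in polynomial time and one fixed polynomial space bound. For the
original cost measure, a drop from $n/2$ to $n^{o(1)}$ between time $n^2$ and a
larger polynomial time would imply
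$\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.
\end{abstract}

\section{Introduction}

By Landauer's principle, clearing an unknown bit at temperature $T$ releases
at least $kT\ln2$ of heat, \cite{La61}. The other steps of a computation can
be made logically reversible, \cite{Be73}. The unavoidable expense is
therefore the disposal of records that are no longer wanted. It can be
lowered by compressing a record reversibly and erasing only the compressed
form. With unlimited time the number of bits paid for is the Kolmogorov
complexity of the record, up to a logarithmic term, \cite{Zu89,BGLVZ}.

Li and Vit\'anyi \cite{LV96} asked how this number depends on the time
allowed. For every large $n$ they built a record of $n$ bits whose erasure
cost falls along the time bounds $2^n,2^{2n},2^{3n},\ldots$, by about
$2\sqrt n$ bits at each step. They pointed out that practical adiabatic
computing takes place below this range. Their construction does not scale
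down, since it runs all short programs in order to avoid their outputs.
This leaves open the case that matters for a machine: does waiting save
energy when all the running times involved are polynomial?

We show that it does for randomized erasers, without any complexity
assumption. Our setting differs from that of \cite{LV96} in three ways.
First, the eraser may consult a read-only tape of random bits. It leaves
this tape as it found it, so the tape can be used again. Second, bits
provided from outside are paid for in time as well as in energy: each one
doubles the running time, as it would if the machine had to search for it.
The erasers in the hierarchy of \cite{LV96} are provided with $O(\log n)$
bits, so for them this charge is a polynomial factor. Third, we obtain
infinitely many record lengths, not all large ones. The same rules apply to
the fast eraser and to the slow one.

The idea is to let the fast eraser work against itself. We make
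pseudorandom records from longer and longer instances of a
PSPACE-complete problem. As long as the fast eraser saves energy on these
records, its behaviour can be used to learn how to solve the instances of
the next length. At the first length where it fails, the records can
therefore still be regenerated from a short seed in polynomial time, and a
slower eraser cancels them. If failure always comes too late to be useful,
then $\PSPACE=\BPP$, and exhaustive diagonalization itself becomes feasible.

\subsection{Outline of the Paper}

{\bf Reversible erasure.}
Section~\ref{s.erase} defines $D^t(x)$, the expected irreversibility cost of
erasing $x$ in time $t$ under the rules above. Up to polylogarithmic factors
in time, it is the cost achieved by the best self-contained randomized
eraser.

{\bf Records that look random.}
Section~\ref{s.gen} adapts known methods of derandomization. We need
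generators whose seed can be recovered from the output, which work for
several time bounds at the same record length, and whose time overhead is
controlled.

{\bf Trade-off hierarchy.}
Theorem~\ref{t.hier} is the main result. For infinitely many $n$, any
prescribed costs $n\geq n_1\geq\cdots\geq n_m\geq0$ are attained by one
record, to within $n^\epsilon$, at $m$ polynomial time bounds. It follows
that on a certain infinite set of records every polynomial-time eraser is
far from the best.

{\bf Extreme trade-offs.}
Again for infinitely many $n$, the cost can fall from $n-n^\epsilon$ to
$n^\epsilon$ between times $t$ and $t^{1+\epsilon}$, for some polynomially
bounded $t$ (Theorem~\ref{t.sharp}). At any prescribed time $n^a$, a
polylogarithmic slowdown can save $n^\delta$ bits, where $\delta>0$ is an
absolute constant (Theorem~\ref{t.small}).

{\bf Erasure without coins.}
Section~\ref{s.det} examines the two changes to the model. The random tape
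can be removed from the two-level hierarchy under a weak assumption about
space. Removing both changes from Corollary~\ref{c.two} would prove a
circuit lower bound for EXP.

\subsection{Previous Work}

Hierarchies for time-bounded Kolmogorov complexity go back to \cite{Da73};
for a randomized variant see \cite{LO21}. They bound the time to decompress,
whereas an eraser must also compress. Cryptographic pseudorandom strings
resist efficient compression, \cite{Ya82,GS91}, and this idea gives lower
bounds on the work of efficient erasure under cryptographic assumptions,
\cite{ZZP25}. For finite-state erasers the optimal cost is attained by
engines that do not depend on the record, \cite{Me26}.
Corollary~\ref{c.speed} shows that polynomial time behaves differently.
Entropy production in circuits, a different cost measure, is studied in
\cite{CDKSW26}.

Our tools come from the theory of pseudorandomness. The generator is that of
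\cite{NW94}, with the seed revealed as in \cite{KMS12}. Learning a function
one length at a time from a distinguisher is due to \cite{IW01} and was
extended to PSPACE in \cite{TV07}. The case distinction on whether
$\PSPACE=\BPP$ was used for probabilistic time hierarchies in
\cite{FS04}, following \cite{Ba02}, and for pseudodeterministic
constructions in \cite{OS17}.

The closest result is that of Lu, Oliveira and Santhanam \cite{LOS21}. They
give an unconditional generator with seed length $n^\epsilon$, computable in
probabilistic polynomial time with one bit of advice, that is secure
infinitely often against uniform tests of a fixed polynomial running time.
Our Lemma~\ref{l.gen} is a variant of their theorem, and we prove it in full
because we need further properties. Chen et al.\ \cite{CLORS23} construct, in
pseudodeterministic polynomial time and for infinitely many lengths, a
member of any dense set in P. An expected erasure cost can only be
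estimated, so their theorem does not apply to it directly. The
contributions here are the erasure hierarchy, the control of many time
bounds on one record, and the two sharp forms in Section~\ref{s.extreme}.
Theorem~\ref{t.det} adapts an argument of Korten \cite{Ko22}.

\section{Reversible Erasure}\label{s.erase}

Logarithms are binary and $\Lambda$ is the empty string. Our machines are
multitape Turing machines with an extra two-way read-only tape. This tape
holds an infinite sequence $r$ of independent fair bits, which we show as a
subscript. A {\em program} is a program for a fixed universal machine $U$
that simulates $T$ steps of any machine in $O(T\log T)$ steps, \cite{HS66}.

As in \cite{LV96}, let $\UR$ be the reversible version of this machine. We
write $\UR_r(\langle x,p\rangle)=\langle\Lambda,q\rangle$ if, started on the
record $x$ and the provided bits $p$, it halts with its heads returned and
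nothing in memory but $q$. The string $q$ is then erased irreversibly. We
assume that $\UR$ reads its whole input, so such a run takes at least
$|x|+|p|$ steps. We use two standard properties.

\begin{description}
\item[(R1)] Running $\UR_r$ backwards from $q$ recovers $x$ and $p$ in the
same number of steps.
\item[(R2)] For any two ordinary machines $A,B$ there is a string $e$ with
the following property. If $A_r(x,p)=q$ and $B_r(q)=(x,p)$, each within
$T\geq|x|+|p|+2$ steps, then
$\UR_r(\langle x,ep\rangle)=\langle\Lambda,eq\rangle$ within $O(T\log T)$
steps. The constant depends only on $A$ and $B$.
\end{description}

Property (R2) is the procedure of \cite{Be73}: run $A$, copy its output and
undo the run; then run $B$, cancel $(x,p)$ and undo the run.

The erasure cost $E^t(x)$ of \cite{LV96} is the least $|p|+|q|$ over runs of
at most $t$ steps without coins, that is, with $r=000\ldots$. We use the
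following variant, in which provided bits are charged as in the universal
search of \cite{Le73}.

\begin{definition}\rm
Let $D^t_r(x)$ be the least $|p|+|q|$ such that
\[
\UR_r(\langle x,p\rangle)=\langle\Lambda,q\rangle
\quad\mbox{in at most } t\,2^{-|p|}\mbox{ steps}.
\]
If there is no such run, or if this number exceeds $|x|$, we erase $x$
directly and put $D^t_r(x)=|x|$. The {\em dissipation} of $x$ in time $t$ is
$D^t(x)=\Ex_r\,D^t_r(x)$.
\end{definition}

Clearly $D^t(x)$ is nonincreasing in $t$. The record is fixed before the
tape is drawn.

\begin{lemma}\label{l.basic}
(i) Given $x$, an integer $t\geq|x|+2$ and the tape $r$, one can compute
$D^t_r(x)$ in $O(t\log^2t)$ steps, together with an optimal $q$ if
$D^t_r(x)<|x|$.

(ii) If $y$ is uniform in $\bits^b$, then $\Ex_y\,D^t(uyv)\geq b-2$ for all
strings $u,v$ and all $t$.

(iii) Fix machines $A,B$. Suppose that each of $A_r(x,p)=q$ and
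$B_r(q)=(x,p)$ holds within $T\geq|x|+|p|+2$ steps, except with probability
at most $1/(2|x|)$. Then $D^t(x)\leq|p|+|q|+O(1)$ for some
$t=O(2^{|p|}T\log T)$.
\end{lemma}

\begin{proof}
(i) For each $j\leq\log t$ with $t2^{-j}\geq|x|+j$, try the $2^j$ strings
$p$ of length $j$. Each trial takes $O(t2^{-j}\log t)$ steps.

(ii) Fix $r$. By (R1), different records leave different strings $q$. So for
$j\geq1$ the event $D^t_r(uyv)\leq b-j$ has probability less than $2^{1-j}$.
These probabilities sum to less than $2$.

(iii) Apply (R2) on the tapes where both computations succeed. The other
tapes contribute at most $1$ to the expectation.
\end{proof}

By (i), (R1) and (R2), for every integer $k\geq 2$ one fixed eraser attains
$D^{n^k}(x)+O(1)$ on all records $x$, where $n=|x|$, in $O(n^k\log^3n)$
steps. Conversely, by (R2), no fixed reversible eraser with running time
$T\geq n+2$ does better than $D^{O(T\log T)}(x)-O(1)$.

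\begin{lemma}\label{l.pad}
Let $|x|<N\leq t$, where $N$ and $t$ are powers of two and $t$ is large
enough. Put $x'=x10^{N-|x|-1}$. Then
$D^{t\log^6t}(x')\leq D^t(x)+O(\log t)$, and the same holds with $x$ and
$x'$ interchanged.
\end{lemma}

\begin{proof}
Let $p$ give $\log t$ and $\log N$ in $2\log\log t+O(1)$ bits. Machine $A$
converts its record into the other one and applies Lemma~\ref{l.basic}(i) to
the result. It outputs $p$ in self-delimiting form, a flag, and either the
optimal $q$ or the converted record itself. Machine $B$ undoes this by (R1).
Both take $O(t\log^2t)$ steps on every tape. By (R2) the time charged is
$O(2^{|p|}t\log^3t)=O(t\log^5t)$. Now average over $r$.
\end{proof}

\section{Records That Look Random}\label{s.gen}

Let $\beta\geq3$ be an integer. A family of functions
$g:\bits^\ell\to\bits$ is {\em correctable} if one probabilistic
polynomial-time oracle algorithm, the {\em corrector}, computes each value
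$g(z)$ with probability at least $2/3$ from any oracle that differs from $g$
on at most a fraction $\ell^{-\beta}$ of the inputs. We quote the following
result from \cite{TV07}, and we fix $\beta$ so that it holds.

\begin{lemma}[Trevisan and Vadhan]\label{l.tv}
There is a $\PSPACE$-complete function $f:\bits^*\to\bits$ whose
restrictions $f_\ell$ to the lengths $\ell$ form a correctable family, and
such that $f(z)$ is computable in polynomial time from values of $f$ on
strings shorter than $z$.
\end{lemma}

\begin{definition}\rm
Given $g:\bits^\ell\to\bits$, put $d=\ell^{\beta+2}$ and
$g^\oplus(z_1,\ldots,z_d)=g(z_1)\oplus\cdots\oplus g(z_d)$. Let $\rho$ be
the least prime with $\rho\geq d\ell$. A {\em seed} $s$ has
$\sigma(\ell)=d\ell\rho$ bits, indexed by
$\{0,\ldots,d\ell-1\}\times\mathbb F_\rho$. For $i\geq0$, let $\pi_i$ be the
polynomial over $\mathbb F_\rho$ whose coefficients are the binary digits of
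$i$. Let $S_i=\{(u,\pi_i(u)):0\leq u<d\ell\}$, and let $s|S_i$ be the
$d\ell$ bits of $s$ in these positions. Then $G^g_b(s)$ consists of the
first $b$ bits of
\[
s,\ g^\oplus(s|S_0),\ g^\oplus(s|S_1),\ \ldots
\]
\end{definition}

The function $\sigma$ is strictly increasing, and
$\ell\leq\sigma(\ell)\leq2\ell^{2\beta+6}$. For distinct $i,j<N$ we have
$|S_i\cap S_j|\leq\log N$, because $\pi_i-\pi_j$ is nonzero and has degree
at most $\log N$.

A {\em test} of length $b$ is a probabilistic procedure that accepts or
rejects strings of $b$ bits. Its {\em advantage} against a generator is the
absolute difference between its acceptance probabilities on a uniform string
and on the first $b$ output bits for a uniform seed.

\begin{lemma}[Learning from a test]\label{l.learn}
For each correctable family there are a constant $c_0$ and two probabilistic
algorithms with the following property. Let $N$ be large enough, let
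$\log N\leq\ell\leq N$, and let $g$ be a member of the family on $\ell$
bits. Both algorithms may call, at unit cost, any of a list of at most $N^3$
tests of lengths at most $N$. Suppose that one of these tests has advantage
more than $1/N$ against $G^g$.

Then the first algorithm, with oracle $g$, outputs with probability at least
$1-2^{-N}$ a string $w$ from which the second algorithm, without oracle $g$,
computes each value $g(z)$ with error at most $2^{-N}$. Both run in at most
$N^{c_0}$ steps.
\end{lemma}

\begin{proof}
Put $\gamma=1/(2N^2)$, $\eta=\ell^{-\beta}/30$ and $\chi(z)=(-1)^{g(z)}$.
Each sampling step below uses polynomially many samples, enough to make its
failure probability $2^{-\Omega(N^2)}$. There are polynomially many such
steps, so we may assume that none fails.

\begin{claim}\label{cl.predict}
We can list polynomially many probabilistic procedures $Y$, with values in
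$\{-1,0,1\}$ and without oracle $g$, one of which satisfies
$\Ex\,[Y(z_1,\ldots,z_d)\chi(z_1)\cdots\chi(z_d)]\geq\gamma$ for uniform
$z_1,\ldots,z_d$.
\end{claim}

\begin{proof}
This is the argument of \cite{NW94}. Let $b$ be the length of the successful
test. Then $b>\sigma(\ell)$, since the seed is uniform. Let $\alpha_i$ be
the probability that the test accepts the string made of $s$, the bits
$g^\oplus(s|S_j)$ for $j<i$, and uniform bits in the remaining places. Then
$|\alpha_{i+1}-\alpha_i|>2\gamma$ for some $i<b-\sigma(\ell)$. Run the test
on the string that defines $\alpha_i$, and let $u$ be the first of the
remaining bits. Put $Y=\pm(-1)^u$ if the test accepts, and $Y=0$ otherwise.
Conditioning on whether $u=g^\oplus(s|S_i)$ gives
\[
\Ex\,[Y\cdot(-1)^{g^\oplus(s|S_i)}]=\pm(\alpha_{i+1}-\alpha_i),
\]
which exceeds $2\gamma$ for the right sign.

Fix the bits of $s$ outside $S_i$ at random. With probability at least
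$\gamma$, the conditional expectation is still at least $\gamma$. Each
$g^\oplus(s|S_j)$ with $j<i$ now depends on at most $\log N$ bits of
$(z_1,\ldots,z_d)=s|S_i$. We tabulate these functions with the oracle, after
which $Y$ no longer needs it. The list is obtained by trying every test,
every $i$, both signs, and $N^4$ random fixings.
\end{proof}

\begin{claim}\label{cl.xor}
We can find a probabilistic procedure, without oracle $g$, that computes $g$
on a uniform input with error at most $3\eta$.
\end{claim}

\begin{proof}
We follow the proof of the XOR lemma in \cite{Le87}. The construction is
applied to every $Y$ in the list, and we analyse it for the one given by
Claim~\ref{cl.predict}. For a prefix $u=(z_1,\ldots,z_j)$, let $\phi(u)$ be
the expectation of $Y\chi(z_1)\cdots\chi(z_d)$ conditioned on $u$. With the
oracle we can estimate it to within $\eta\gamma/16$. For $j<d$, call $u$
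{\em good} if $\phi(u,z)>\phi(u)/2$ for all but at most a fraction $\eta$ of
the strings $z$.

Suppose that $\phi(u)\geq\gamma$ and $u$ is not good. Let $\mu$ be the
fraction of $z$ with $\phi(u,z)\geq(1+\eta/4)\phi(u)$. Since $\phi(u)$ is
the average of $\phi(u,z)$, and $\phi\leq1$,
\[
\phi(u)\leq\frac\eta2\,\phi(u)+(1-\eta)\Bigl(1+\frac\eta4\Bigr)\phi(u)+\mu
\leq\Bigl(1-\frac\eta4\Bigr)\phi(u)+\mu .
\]
Hence $\mu\geq\eta\gamma/4$. So if we sample strings $z$ and keep the one
with the highest estimate, then $\phi(u,z)\geq(1+\eta/8)\phi(u)$.

Start with the empty prefix and extend it $d$ times in this way. For large
$N$ we have $(1+\eta/8)^d\geq e^{\ell^2/480}>2\cdot4^\ell\geq1/\gamma$.
Therefore one of the prefixes $u$ encountered, of some length $j<d$, is good
and has $\phi(u)\geq\gamma$.

For each prefix $u$ encountered, of length $j<d$, form a candidate as
follows. Store $N^7$ random suffixes $(z_{j+2},\ldots,z_d)$, each with the
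sign $\prod_{i\neq j+1}\chi(z_i)$. On input $z$, run $Y(u,z,\cdot)$ on every
stored suffix, multiply by the stored sign, and guess that $\chi(z)$ is the
sign of the sum. Over the choice of the suffixes and the coins, the terms
are independent with mean $\chi(z)\phi(u,z)$. If $\phi(u,z)>\gamma/2$, then
by Hoeffding's inequality the guess is wrong with probability at most
$2^{-N^2}$. By Markov's inequality, the candidate of the good prefix
therefore has error at most $2\eta$ on a uniform input, except with
probability $2^{-N^2}/\eta$ over the stored suffixes. Finally, use the oracle
to estimate the errors of all candidates to within $\eta/2$, and keep the
best.
\end{proof}

Let $w$ describe the procedure of Claim~\ref{cl.xor}. The second algorithm
runs the corrector and answers its queries with this procedure, giving the
same answer to a repeated query. This amounts to using a random oracle whose
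expected distance from $g$ is at most $3\eta=\ell^{-\beta}/10$. With
probability at least $9/10$ the distance is at most $\ell^{-\beta}$, so the
result is right with probability at least $3/5$. Take the majority of $O(N)$
independent runs.
\end{proof}

\begin{definition}\rm
Let $N\leq T$. An {\em $(N,T)$-test} is a test of length at most $N$, given
by a program of at most $\log N$ bits, that halts within $T$ steps on every
input of that length and every tape. A generator is {\em $(N,T)$-secure} if
no such test has advantage more than $1/N$ against it. Let $\ell(N,T)$ be
the least $\ell\geq\log N$ for which $G^{f_\ell}$ is $(N,T)$-secure.
\end{definition}

We have $\ell(N,T)\leq N$, because $\sigma(N)\geq N$. Also $\ell(N,T)$ is
nondecreasing in both arguments. The next lemma says that the first secure
generator costs little more time than the tests it defeats.

\begin{lemma}\label{l.first}
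(i) There are a constant $c_1$ and a probabilistic algorithm that, given
large enough $N\leq T$ and any $\ell\leq\ell(N,T)$, computes a requested
value $f_\ell(z)$ or $G^{f_\ell}_N(s)$ with error at most $2^{-N/2}$. It
always halts within $TN^{c_1}$ steps.

(ii) If $\PSPACE\neq\BPP$, then for all integers $k\geq1$ and all
$\epsilon>0$ there are infinitely many powers of two $n$ with
$\sigma(\ell(n^k,n^k))\leq n^\epsilon$.
\end{lemma}

\begin{proof}
(i) Tabulate $f$ on the lengths below $\log N$, using Lemma~\ref{l.tv}. Then
treat the lengths $j$ with $\log N\leq j<\ell$ in increasing order. When we
come to $j$ we can evaluate $f$ on shorter strings, and so by
Lemma~\ref{l.tv} we can simulate the oracle $f_j$. Since $j<\ell(N,T)$, some
$(N,T)$-test has advantage more than $1/N$ against $G^{f_j}$. Apply
Lemma~\ref{l.learn} to the list of all programs of at most $\log N$ bits, cut
off after $T$ steps, with all lengths up to $N$. This gives a string $w_j$
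from which $f_j$ can be evaluated. One more use of Lemma~\ref{l.tv}
evaluates $f_\ell$, and at most $Nd$ values of $f_\ell$ give
$G^{f_\ell}_N(s)$.

An evaluation from $w_j$ calls only the tests. It does not call the
evaluators for shorter lengths. Hence the costs of the at most $N$ stages
add up, and there are $N^{O(1)}$ calls of tests in all, each taking
$O(T)$ steps. The total error is at most $N^{O(1)}2^{-N}$.

(ii) Otherwise, since $\sigma$ is polynomially bounded, there are $k$ and
$\theta>0$ such that $\ell(n^k,n^k)\geq n^\theta$ for all large powers of
two $n$. Given a long enough $z$, take the least power of two
$n\geq|z|^{1/\theta}$ and use (i) with $N=T=n^k$. This puts $f$ in $\BPP$.
\end{proof}

\begin{lemma}\label{l.gen}
There are an integer $c_2$ and two probabilistic algorithms with the
following property. For all integers $k\geq1$ and all $\epsilon>0$, there are
infinitely many powers of two $n$ such that for every integer $T$ with
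$n\leq T\leq n^k$ there is a $(T,T)$-secure generator
$H_T:\bits^{\sigma_T}\to\bits^T$ with $\sigma_T\leq n^\epsilon$.

Given $T$ and $\sigma_T$, the first algorithm computes $H_T(s)$ from $s$.
The second computes, from a prefix $y$ of an output of $H_T$, the
lexicographically first seed whose output begins with $y$. Both halt within
$T^{c_2}$ steps and have error at most $2^{-T/2}$.
\end{lemma}

\begin{proof}
Suppose that $\PSPACE\neq\BPP$. Take $H_T=G^{f_\ell}_T$ with
$\ell=\ell(T,T)$. The seed length determines $\ell$, so
Lemma~\ref{l.first}(i) gives the first algorithm. The second reads the seed
from the start of $y$, and pads it with zeros if $y$ is too short. The bound
on $\sigma_T$ follows from Lemma~\ref{l.first}(ii) and monotonicity.

Suppose that $\PSPACE=\BPP$. Put $\sigma_T=3\lceil\log T\rceil$. By
Hoeffding's inequality, a given test has advantage more than $1/T$ against a
random map $\bits^{\sigma_T}\to\bits^T$ with probability at most $2e^{-2T}$.
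For large $T$ there are at most $T^3$ tests, so a secure map exists. Let
$H_T$ be the lexicographically first one. Security can be checked exactly in
space polynomial in $T$, by going through all inputs and all choices of $T$
coins. Each bit of $H_T(s)$ is therefore a $\PSPACE$ predicate of $1^T$, $s$
and the position. It can thus be computed in probabilistic polynomial time
with error $2^{-T}$. The second algorithm tries all seeds. In this case every
large $n$ will do.
\end{proof}

\section{Trade-off Hierarchy}\label{s.hier}

Put $c=2c_2+3$. This is an absolute constant, although its value depends on
which case of Lemma~\ref{l.gen} holds.

\begin{theorem}[Polynomial time-irreversibility hierarchy]\label{t.hier}
Let $k\geq2$ and $m\geq1$ be integers and let $\epsilon>0$. Put $t_1=n^k$
and $t_{i+1}=t_i^c$. There are infinitely many $n$ such that, for all
integers $n\geq n_1\geq\cdots\geq n_m\geq0$, some string $x$ of length $n$
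satisfies
\[
|D^{t_i}(x)-n_i|\leq n^\epsilon\qquad(i=1,\ldots,m).
\]
\end{theorem}

\begin{proof}
Put $T_i=t_i^2$. By Lemma~\ref{l.gen} there are infinitely many powers of
two $n$ for which $H_{T_1},\ldots,H_{T_m}$ all exist, with seed lengths
$\sigma_1,\ldots,\sigma_m\leq n^{\epsilon/2}$. We may assume $\epsilon<1$.
Fix such an $n$, large in terms of $k,m,\epsilon$. Hidden constants may
depend on these three parameters. Note that $t_i\geq n^{2^i}$.

Put $n_{m+1}=0$ and $b_i=n_i-n_{i+1}$. We consider records
\[
y_1y_2\cdots y_m0^{n-n_1},\qquad |y_i|=b_i .
\]
For $0\leq i\leq m$, let $X_i$ be the following random record with
independent blocks. For $j\leq i$, the block $y_j$ consists of the first
$b_j$ bits of $H_{T_j}(s_j)$ for a uniform seed $s_j$. For $j>i$, it is
uniform. The string $x$ will be a value of $X_m$.

\begin{claim}\label{cl.upper}
Every value $x$ of $X_m$ satisfies
$D^{t_i}(x)\leq n_i+mn^{\epsilon/2}+O(\log n)$ for $i=1,\ldots,m+1$.
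\end{claim}

\begin{proof}
We use Lemma~\ref{l.basic}(iii). For $i=1$ no bits are provided. Machine $A$
replaces the final run of zeros by its length, and $B$ restores it. The time
charged is $O(n\log^2n)\leq t_1$.

For $i\geq2$, let $p$ list $\log n$, the numbers $n_1,\ldots,n_i$ and the
numbers $\sigma_1,\ldots,\sigma_{i-1}$. Then $|p|\leq2i\log n$, so
$2^{|p|}\leq t_{i-1}^2$. Machine $A$ finds the first seeds
$s'_1,\ldots,s'_{i-1}$ that produce $y_1,\ldots,y_{i-1}$, and outputs
\[
q=p\,s'_1\cdots s'_{i-1}\,y_i\cdots y_m ,
\]
where $p$ is self-delimiting. Machine $B$ regenerates the missing blocks and
the zeros. Both take $O(t_{i-1}^{2c_2})$ steps and have error at most
$m2^{-n/2}$. The time charged is
$O(t_{i-1}^{2c_2+2}\log n)\leq t_i$.
\end{proof}

\begin{claim}\label{cl.lower}
$\sum_{i=1}^m\Ex\,D^{t_i}(X_m)\geq\sum_{i=1}^m(n_i-3)$.
\end{claim}

\begin{proof}
For $1\leq i\leq m$, consider the following test of length $b_i$. On input
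$y$ it generates $y_1,\ldots,y_{i-1}$ from uniform seeds, puts $y_i=y$, and
chooses the later blocks uniformly. For the resulting record $x$ and a fresh
tape $r$, it accepts with probability
$n^{-2}\sum_{j\leq i}D^{t_j}_r(x)$. This takes $2\log n$ further coins.

The program needs $\log n$, $n_1,\ldots,n_{i+1}$ and
$\sigma_1,\ldots,\sigma_{i-1}$. Its length is at most
$(2i+1)\log n\leq\log T_i$. Generating the earlier blocks takes $O(t_i)$
steps, by the choice of $c$. By Lemma~\ref{l.basic}(i), the whole test takes
$O(t_i\log^3t_i)\leq T_i$ steps on $U$. So it is a $(T_i,T_i)$-test, and its
advantage against $H_{T_i}$ is at most $1/T_i\leq n^{-4}$. Errors in
generating the earlier blocks have probability at most $m2^{-n/2}$.
Multiplying by $n^2$, we get
\[
\sum_{j\leq i}\Ex\,D^{t_j}(X_i)\geq\sum_{j\leq i}\Ex\,D^{t_j}(X_{i-1})-1 .
\]
Call the left side $\Phi_i$, and put $\Phi_0=0$. In $X_{i-1}$ the $n_i$ bits
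of $y_i\cdots y_m$ are uniform and independent of the rest. So
$\Ex\,D^{t_i}(X_{i-1})\geq n_i-2$ by Lemma~\ref{l.basic}(ii). Hence
$\Phi_i\geq\Phi_{i-1}+n_i-3$, and the claim follows by summation.
\end{proof}

By Claim~\ref{cl.lower}, some value $x$ of $X_m$ has
$\sum_i(D^{t_i}(x)-n_i)\geq-3m$. By Claim~\ref{cl.upper}, every term of this
sum is at most $\Delta=mn^{\epsilon/2}+O(\log n)$. Every term is therefore at
least $-3m-m\Delta$. For large $n$, both bounds are at most $n^\epsilon$ in
absolute value.
\end{proof}

Take $m=1$ and $n_1=n$ in Claims~\ref{cl.upper} and \ref{cl.lower}, and let
$\epsilon$ tend to zero along a sequence of lengths. This gives the
two-level form.

\begin{corollary}\label{c.two}
For every integer $k\geq2$ there is an infinite sequence of strings $x$,
whose lengths $n$ are powers of two, with
\[
D^{n^k}(x)\geq n-3\qquad\mbox{and}\qquad D^{n^{ck}}(x)\leq n^{o(1)} .
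\]
\end{corollary}

Using many levels, we find records on which the savings never end.

\begin{corollary}[No best polynomial-time eraser]\label{c.speed}
There is an infinite set of strings with the following property. For every
$k$ there are $k'$ and $\theta>0$ such that all but finitely many $x$ in the
set satisfy, with $n=|x|$,
\[
D^{n^k}(x)\geq n^\theta\qquad\mbox{and}\qquad
D^{n^{k'}}(x)\leq\sqrt{D^{n^k}(x)} .
\]
\end{corollary}

\begin{proof}
Obtain the $m$th string from Theorem~\ref{t.hier} with $t_1=n^2$,
$\epsilon=3^{-m}/2$ and $n_i=\lfloor n^{3^{-i}}\rfloor$. Choose its length
$n$ larger than the previous ones, and so large that $D^{t_i}(x)$ is within
a factor $2$ of $n^{3^{-i}}$ for all $i\leq m$. Given $k$, fix $i$ with
$t_i\geq n^k$ and let $n^{k'}=t_{i+1}$. For $m>i$ we have
$D^{n^k}(x)\geq\frac12n^{3^{-i}}$ and $D^{n^{k'}}(x)\leq2n^{3^{-i-1}}$.
\end{proof}

\section{Extreme Trade-offs}\label{s.extreme}

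In Corollary~\ref{c.two} the running time is raised to the power $c$. We now
show that a power arbitrarily close to $1$ is enough, if we may choose where
in polynomial time the drop occurs. This needs a new argument when
$\PSPACE=\BPP$, because the exponent hidden in that equality is unknown. We
place a short program inside the record. Its length is chosen so that much
longer programs for the same function are hardly any faster.

\begin{theorem}[Sharp threshold]\label{t.sharp}
For every $\epsilon$ with $0<\epsilon<1$ there is a constant $K$ such that,
for infinitely many $n$, there are a string $x$ of length $n$ and a time
bound $t$ with $n^2\leq t\leq n^K$ and
\[
D^t(x)\geq n-n^\epsilon,\qquad D^{t^{1+\epsilon}}(x)\leq n^\epsilon .
\]
\end{theorem}

\begin{proof}
{\em Case 1: $\PSPACE\neq\BPP$.} Fix an integer $k\geq(c_1+3)/\epsilon$. Put
$t=n^k$ and $\ell=\ell(n,tn)$. By Lemma~\ref{l.first}(ii) and monotonicity,
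$\sigma(\ell)\leq n^{\epsilon/2}$ for infinitely many powers of two $n$. For
large $n$, accepting $y\in\bits^n$ with probability $D^t(y)/n$ is an
$(n,tn)$-test. By security and Lemma~\ref{l.basic}(ii), some
$x=G^{f_\ell}_n(s)$ has $D^t(x)\geq n-3$.

To erase $x$, provide $\ell$ in at most $\log n$ bits, and keep only $\ell$,
$n$ and $s$. By Lemma~\ref{l.first}(i), $x$ can be regenerated in
$O(tn^{c_1+1})$ steps. By Lemma~\ref{l.basic}(iii), the cost is at most
$n^\epsilon$ in time $tn^{c_1+3}\leq t^{1+\epsilon}$.

{\em Case 2: $\PSPACE=\BPP$.} For a function $g$, let $\tau(a)$ be the least
time within which some program of at most $a$ bits computes $g$, always
halting and with error at most $1/3$ on every input.

\begin{claim}\label{cl.hard}
There are a constant $K_0$ and a correctable family that contains, for
infinitely many $h$, a function $g$ on $\ell$ bits with
$\log h\leq\ell\leq\log^2h$, $\tau(h)>h$ and $\tau(\log h)\leq h^{K_0}$.
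\end{claim}

\begin{proof}
Let $v$ be a large power of two, let $h=2^{v-1}$, and let $F$ be the field
with $2v$ elements. Extend a table $\bits^v\to\bits$ to a multilinear
polynomial $Q:F^v\to F$. For $0\leq j<v$, let $g(z,j)$ be the $j$th binary
digit of $Q(z)$, written with leading zeros. Thus $\ell=v\log(2v)+\log v$.

These functions are correctable by the method of \cite{BF90}. Choose
$z'\in F^v$ at random, read all digits of $Q(z+uz')$ for $v+1$ distinct
nonzero $u\in F$, and interpolate at $u=0$. Each point read is uniform, so
the error is at most $(v+1)v\ell^{-3}\leq1/3$.

There are $2^{2h}$ tables, giving distinct functions, and fewer than
$2^{h+1}$ programs of at most $h$ bits. So some table has $\tau(h)>h$. The
first such table can be found in space polynomial in $h$. Since
$\PSPACE=\BPP$, one fixed program computes the corresponding $g$ in time
polynomial in $h$.
\end{proof}

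Let $c_0$ be the constant of Lemma~\ref{l.learn} for this family, and put
\[
\kappa=c_0+7,\quad C=\lceil8\kappa/\epsilon\rceil,\quad
J=\lceil4K_0/\epsilon\rceil,\quad a_j=h^{C^{j-J-1}}\quad(0\leq j\leq J).
\]
For large $h$ we have $h<\tau(a_J)\leq\cdots\leq\tau(a_0)\leq h^{K_0}$. So
there is a $j<J$ with
\begin{equation}\label{e.flat}
\tau(a_j)\leq h^{\epsilon/4}\,\tau(a_{j+1}).
\end{equation}
Let $n$ be the largest power of two with $n^\kappa\leq a_{j+1}$. Let $t$ be
the largest power of two with $tn^\kappa<\tau(a_{j+1})$. Since
$n^\kappa\leq h^{1/C}$, we have $h^{3/4}\leq t\leq h^{K_0}$. Also $n$ is at
least a fixed positive power of $h$. Hence $n^2\leq t\leq n^K$ for a constant
$K$, and $\log n\leq\ell\leq n$. Both $d$ and $\sigma(\ell)$ are
polylogarithmic in $n$.

Let $w_0$ be a program of at most $a_j$ bits that computes $g$ in time
$\tau(a_j)$. Then $|w_0|\leq a_{j+1}^{1/C}\leq(2n)^{\epsilon/8}$. Put
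$b=n-|w_0|$, and consider the records $x=w_0\,G^g_b(s)$.

Take the test that accepts $y\in\bits^b$ with probability $D^t(w_0y)/n$.
Suppose that its advantage against $G^g$ exceeds $1/n$. Apply
Lemma~\ref{l.learn} with $N=n$. The resulting string $w$, together with
$w_0$, $n$ and $t$, gives a program for $g$ of at most
$n^\kappa\leq a_{j+1}$ bits. By Lemma~\ref{l.basic}(i) it runs in at most
$tn^\kappa<\tau(a_{j+1})$ steps, which is impossible. So the advantage is at
most $1/n$. By Lemma~\ref{l.basic}(ii), some seed gives
$D^t(x)\geq b-3\geq n-n^\epsilon$.

To erase this $x$, provide $|w_0|$ and $\ell$ in at most $3\log n$ bits.
Keep only these numbers, $n$, $w_0$ and $s$. To regenerate $x$, compute at
most $nd\leq n^2$ values of $g$, each as the majority of $n$ runs of $w_0$.
By Lemma~\ref{l.basic}(iii), the cost is at most $n^\epsilon$ in time
$n^\kappa\tau(a_j)$. By (\ref{e.flat}) and the choice of $t$,
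\[
n^\kappa\tau(a_j)\leq2tn^{2\kappa}h^{\epsilon/4}\leq2th^{\epsilon/2}
\leq t^{1+\epsilon}. \qedhere
\]
\end{proof}

If we ask for a smaller saving, then we can prescribe the time bound, and a
polylogarithmic slowdown is enough.

\begin{theorem}[Small slowdowns]\label{t.small}
Let $\delta=1/(4c)$. For every real $a\geq1$ there are infinitely many
strings $x$ such that, with $N=|x|$,
\[
D^{N^a}(x)-D^{N^a\log^{13}N}(x)\geq N^\delta .
\]
\end{theorem}

\begin{proof}
Put $k=\lceil a\rceil+1$, so that $k\leq3a$. Corollary~\ref{c.two} gives
arbitrarily long strings $y$, of length $n$ a power of two, whose dissipation
falls by at least $n/2$ between the times $n^k$ and $n^{ck}$. This range
contains fewer than $ck\log n$ doublings. So some power of two $\tau$ in it
satisfies
\[
D^\tau(y)-D^{2\tau}(y)\geq\frac{n}{2ck\log n}.
\]
Let $t$ be the largest power of two with $t\log^6t\leq\tau$. Let $N$ be the
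largest power of two with $N^a\leq t$. For large $n$ we have $n<N\leq t$ and
$N\leq n^{3c}$. Moreover,
\[
2\tau\log^6(2\tau)=O(N^a\log^{12}N)\leq N^a\log^{13}N .
\]
Put $x=y10^{N-n-1}$. The two directions of Lemma~\ref{l.pad} give
\begin{align*}
D^{N^a}(x)&\geq D^t(x)\geq D^\tau(y)-O(\log n),\\
D^{N^a\log^{13}N}(x)&\leq D^{2\tau}(y)+O(\log n).
\end{align*}
For large $n$ the difference is at least $n^{3/4}\geq N^\delta$.
\end{proof}

\section{Erasure Without Coins}\label{s.det}

Write $D^t_0$ for $D^t_r$ with $r=000\ldots$. We have not proved an
unconditional hierarchy for this deterministic cost. We can show that its
failure would drastically change the other trade-off studied in \cite{LV96},
that of space against irreversibility. The argument follows \cite{Ko22}: a
compressor that never fails on computed data can be used to store the memory
of a computation.

\begin{theorem}[Time or space]\label{t.det}
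At least one of the following holds.

(i) For every integer $k\geq2$ and every $\epsilon>0$ there are a constant
$K$ and infinitely many strings $x$ such that, with $n=|x|$,
$D^{n^k}_0(x)\geq n-n^\epsilon$ and $D^{n^K}_0(x)\leq n^\epsilon$.

(ii) There is a constant $a$ such that every language in $\mathrm P$ is
decided in polynomial time and space $O(n^a)$ by a reversible machine that
keeps its input and erases nothing.

In particular, (i) holds if $\mathrm P\not\subseteq\mathrm{SPACE}(n^a)$ for
every $a$.
\end{theorem}

\begin{proof}
Suppose that (i) fails for $k$ and $\epsilon$, and fix an integer
$j>\max(1,1/\epsilon)$. Let $M$ be any deterministic polynomial-time machine,
with its tapes represented as a fixed number of stacks of bits. For an input
$z$ of large length $m$, put $n=m^j$ and $b=n-m$.

Call $y\in\bits^b$ {\em compressible} if $D^{n^k}_0(zy)\leq b-2$. In that
case Lemma~\ref{l.basic}(i) finds a string $q$ of at most $b-2$ bits. Its
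padded form $q10\cdots0$, of exactly $b-1$ bits, is the {\em code} of $y$. By
(R1) the code can be turned back into $y$.

Represent each stack by its height and one word of $b-1$ bits, initially
zero. To push a bit, append it to the word and replace the result by its
code. To pop, decode the word and remove the last bit. As long as every
string to be coded is compressible, this simulates $M$ in polynomial time
and space $O(n^{k+1})$.

Suppose that the simulation on $z$ meets an incompressible string, and let
$y$ be the first one. Then $x=zy$ has $D^{n^k}_0(x)\geq n-m-1$. But $z$ can
be read from $x$, and $x$ can be computed from $z$ in polynomial time. By
(R2), $D^{n^K}_0(x)\leq m+O(1)$ for a constant $K$ that does not depend on
$z$. Since (i) fails, this happens for only finitely many $z$.

Hence the language of $M$ is decided in polynomial time and space
$O(m^{j(k+1)})$. By \cite{Be89}, time $T$ and space $S$ can be simulated
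reversibly, keeping the input, in time polynomial in $T$ and space
$O(S\log T)$. This gives (ii) with $a=j(k+1)+1$.
\end{proof}

Finally, consider the cost $E^t$ of \cite{LV96}, for which there are no coins
and provided bits take no time to find. For this cost the analogue of
Corollary~\ref{c.two} would be a circuit lower bound.

\begin{theorem}\label{t.barrier}
Suppose that there are a constant $K$ and an infinite sequence of strings $x$
such that, with $n=|x|$, $E^{n^2}(x)\geq n/2$ and $E^{n^K}(x)\leq n^{o(1)}$.
Then $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
Consider the triples $(q,T,i)$, with $T$ and $i$ in binary, such that running
$\UR$ backwards from $q$ for at most $T$ steps gives a record whose $i$th bit
is $1$. They form a language in EXP. Suppose that it has circuits of
polynomial size. For $x$ in the sequence, take $T=n^K$ and a string $q$ of
length $n^{o(1)}$ that witnesses the second inequality. Let $p$ consist of
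$q$, $T$, $n$ and the circuit for the relevant input length. Then
$|p|\leq n^{o(1)}$, and $x$ can be printed from $p$ in $n^{1+o(1)}$ steps.
Apply (R2) with $A(x,p)=p$ and $B(p)=(x,p)$. This gives
$E^{n^2}(x)\leq2|p|+O(1)\leq n^{o(1)}$, contrary to the first inequality.
\end{proof}

\end{document}
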